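# SLIDING SUPPORT POINTS TO EXACTLY OPTIMAL DESIGNS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

Let $N$ observations of equal weight be placed on the sphere $S^d$, $d\ge2$. We study a quadratic criterion $\Phi$, the energy of a smoothly truncated Green function, which vanishes exactly at the spherical $t$-designs. If $N\ge t^d$, any design for which no small move of one observation lowers $\Phi$ is evenly distributed down to the scale $1/t$. If $0<\delta\le1$ and $N\ge C\delta^{-b}t^d$, any design other than a $t$-design can be improved by moving the observations simultaneously, each by at most $\delta/t$. The constants do not depend on $t$, and the order $t^d$ is best possible. An equivalence theorem follows, as does finite termination from every starting design. For other rotation invariant convex criteria, including singular $D_s$-criteria, improvement by sliding is proved under a condition on the moments, or for $N$ sufficiently large in terms of $d$, $t$ and the length of the move. An example settles a question of Atwood about moving a single support point.

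*Key words and phrases.* Sliding support points, exact optimal designs, spherical designs, local optima, singular criteria.

## 1. Introduction

This paper concerns the improvement of a design by moving its support points a short distance, with no change of weights and no search for new points. Atwood [1, Section 3E] computed the derivatives of a criterion under such moves and argued that an effective algorithm has to use them. His convergence theorem, however, rests on a global search at every iteration, and he observed that the criterion is not convex in the support points. We show that on the sphere, for a suitable criterion, short moves alone lead from any start to an exactly optimal design. The number of observations needed is of the smallest possible order.

Let $\sigma$ be the uniform distribution on $S^d$, and let $\Pi_t$ be the polynomials of degree at most $t$ restricted to $S^d$, where $t\ge1$. An *$N$-point design* is a measure $\xi=N^{-1}\sum_i\xi_{x_i}$, where $\xi_x$ is the unit mass at $x$ and the $x_i$ need not be distinct. It is a *$t$-design* if it agrees with $\sigma$ on $\Pi_t$ [6]. It then has the same information matrix as $\sigma$ for regression of degree at most $t/2$. A $t$-design has at least $\dim\Pi_{\lfloor t/2\rfloor}\ge ct^d$ points, since otherwise the square of some nonzero polynomial in $\Pi_{\lfloor t/2\rfloor}$ would vanish on its support.

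Bondarenko, Radchenko and Viazovska [4] proved the Korevaar–Meyers conjecture that $t$-designs exist for every $N\ge Ct^d$. Small explicit constants for $S^2$ appear in the recent preprints [16], [17]. These proofs apply a topological argument near a specially prepared configuration. In practice designs are found by minimizing a quadratic criterion, and many local minima are encountered [15].

Less is known about such minima. Sloan and Womersley [13] showed on $S^2$ that a stationary point is a $t$-design *provided* its covering radius is less than $1/(t+1)$. Benedetto and Fickus [2] ruled out false local minima for the frame potential, which involves only second moments. For higher moments the numerical study [7] leaves the matter undecided. The corresponding result of [3] allows mass to be transferred to distant points, and so is a statement about convexity. Our results hold in every degree, with $N$ of order $t^d$, and Theorem 2.3 assumes nothing about the placement of the points. It also gives a new proof of the theorem of [4].

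Two restrictions should be noted. First, the moves in Theorem 2.3 have a positive length $\delta/t$, although $\delta$ may tend to zero as $N/t^d\to\infty$. For ordinary local minima we prove even distribution, not exact optimality. Second, that theorem concerns the criteria of Section 2. The weaker conclusions available for $D$-, $D_s$- and other criteria are given in Section 4.

We now collect the facts about polynomials which will be needed. Write $\rho$ for geodesic distance, $B(x,r)$ for a closed cap, and $\|\cdot\|_1$ for the norm of $L^1(\sigma)$. The letters $c$ and $C$ denote positive constants which never depend on $t$, $N$, $\delta$ or the design.

Let $Z_l(x,y)$ be the reproducing kernel of the spherical harmonics of degree $l$. On these harmonics the Laplacian $\Delta$ equals $-\lambda_l$, with $\lambda_l=l(l+d-1)$. Let $D_1,\dots,D_q$, $q=d(d+1)/2$, be the derivatives along rotations in the coordinate planes. They preserve $\Pi_t$, commute with $\Delta$, and satisfy

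$$\Delta=\sum_aD_a^2,\qquad |\nabla p|^2=\sum_a(D_ap)^2. \tag{1.1}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ which is $1$ on $[0,1]$, positive on $[0,2)$, and $0$ on $[2,\infty)$. For $n\ge1$ put $L_n=\sum_l\chi(l/n)Z_l$. The standard localization estimate ([5, Section 2.6]; see also [14]) says that for every $\beta>0$,

$$|L_n(x,y)|+n^{-1}|\nabla_xL_n(x,y)|\le C_\beta\, n^d(1+n\rho(x,y))^{-\beta}. \tag{1.2}$$

For a function $w\ge0$ define

$$w^\sharp(x)=\int t^d(1+t\rho(x,y))^{-d-1}w(y)\,\sigma(dy).$$

Since $L_t$ reproduces $\Pi_t$, (1.2) gives, for $p\in\Pi_t$ and all $x,y$,

$$|p(y)|+t^{-1}|\nabla p(y)|\le C(1+t\rho(x,y))^{d+1}\,|p|^\sharp(x). \tag{1.3}$$

Applying this to each $D_ap$, we get

$$|\nabla p(y)|+t^{-1}\sum_{a,a'}|D_{a'}D_ap(y)|\le C(1+t\rho(x,y))^{d+1}\,|\nabla p|^\sharp(x). \tag{1.4}$$

Nonnegative kernels are also needed. For an integer $n\ge4$ let $J_n$ be $L_{\lfloor n/4\rfloor}^2$, normalized to have integral $1$ in each variable. For $0\le n<4$ let $J_n=1$. Then $J_n$ has degree at most $n$, and its coefficients with respect to the $Z_l$ are at most $1$. It satisfies (1.2) with $n+1$ in place of $n$, and

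$$J_n(x,y)\ge c(n+1)^d\quad\text{when }\rho(x,y)\le c/(n+1). \tag{1.5}$$

Say that a measure $\nu$ has *bounded density* if $\nu(B(x,1/t))\le Ct^{-d}$ for all $x$. Then $\nu(B(x,r))\le Cr^d$ for $r\ge1/t$. Summation over dyadic annuli gives

$$\sup_y\int t^d(1+t\rho(x,y))^{-d-1}\nu(dx)\le C,\qquad \int w^\sharp\,d\nu\le C\|w\|_1. \tag{1.6}$$

Finally, for $0<\eta\le1$, an *$\eta$-partition* consists of the nearest point cells $Q$ of a maximal $\eta/(2t)$-separated set $\{z_Q\}$. Each cell has diameter at most $\eta/t$, and the measure $(\eta/t)^d\sum_Q\xi_{z_Q}$ has bounded density.

## 2. Main results

Let $K=\sum_{l=0}^ta_lZ_l$ satisfy the following conditions, for some constant $B_0$.

**Assumptions.**

1. $a_0=1$, and $a_l>0$ for $1\le l\le t$.
2. $|K(x,y)|\le B_0\,t^d(1+t\rho(x,y))^{-2d-3}$.

By (1.2), the choice $a_l=\chi(2l/(t+1))$ satisfies both, with $B_0$ independent of $t$. Define

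$$G=\sum_{l=1}^t\frac{a_l}{\lambda_l}Z_l,\qquad \Phi(\xi)=\iint G(x,y)\,\xi(dx)\,\xi(dy).$$

By Assumption 1, $\Phi\ge0$, with equality exactly when $\xi$ agrees with $\sigma$ on $\Pi_t$. Criteria with arbitrary positive coefficients are considered in [13]. What matters here is the factor $1/\lambda_l$, which gives $\Delta_xG=1-K$. Statistically, $\Phi(\xi)$ is the mean squared error of the design average as an estimate of the spherical average, when the response is a centered random polynomial with covariance $G$.

An *$r$-slide* of an $N$-point design is a design obtained by moving each $x_i$ a distance at most $r$. Call a design *stable* if each $x_i$ is a local minimizer of $\Phi$ when the other $N-1$ observations are held fixed. Every local minimum of $\Phi$ on $(S^d)^N$ is stable.

For a linear functional $\mu$ on $\Pi_t$ with $\mu(1)=0$, put

$$\|\mu\|=\sup\{|\mu(p)|:\ p\in\Pi_t,\ \|\nabla p\|_1\le1\}.$$

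This is a rotation invariant norm. The use of $\|\nabla p\|_1$ follows [4]. Call $\xi$ *$A$-balanced* if $\|\xi-\sigma\|\le A/t$. Lemma 3.1 will show that an $A$-balanced design satisfies

$$|\xi(B(x,r))-\sigma(B(x,r))|\le C\,r^{d-1}/t,\qquad 1/t\le r\le\pi, \tag{2.1}$$

where $C$ depends only on $d$ and $A$. In particular its covering radius is $O(1/t)$.

**Theorem 2.1.** *Under Assumptions 1 and 2 there is a constant $A$, depending only on $d$ and $B_0$, such that every stable design with $N\ge t^d$ is $A$-balanced.*

Estimates of the form (2.1) are known for global minimizers of Coulomb energies; see [12]. The proof below uses only the first two derivatives at the support points. Its main step applies Bernstein's device of examining the point where a gradient is largest. We need the following inequality of Landau type.

**Lemma 2.1.** *For smooth $w$ on $S^d$, $\ \|\nabla w\|_\infty^2\le4\|w\|_\infty\|\Delta w\|_\infty$.*

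**Proof.** Let $P_s=e^{s\Delta}$, which commutes with each $D_a$. By (1.1) and Jensen's inequality,

$$P_s(w^2)-(P_sw)^2=2\int_0^sP_r|\nabla P_{s-r}w|^2\,dr\ge2s|\nabla P_sw|^2.$$

So $\|\nabla P_sw\|_\infty\le(2s)^{-1/2}\|w\|_\infty$. Since $w=P_sw-\int_0^sP_r\Delta w\,dr$,

$$\|\nabla w\|_\infty\le(2s)^{-1/2}\|w\|_\infty+(2s)^{1/2}\|\Delta w\|_\infty.$$

Take the infimum over $s$. □

**Proof of Theorem 2.1.** Put $u(x)=\int G(x,y)\,\xi(dy)$ and $g(x)=\int K(x,y)\,\xi(dy)$. Then $\Delta u=1-g$.

If $x_i$ alone is replaced by $x$, the criterion becomes a constant plus $2N^{-1}[u(x)-N^{-1}G(x,x_i)]$. By symmetry $G(\cdot,x_i)$ has zero gradient at $x_i$. At a local minimum the gradient vanishes and the Laplacian is nonnegative. Hence for every $i$,

$$\nabla u(x_i)=0,\qquad g(x_i)\le1+\frac{K(x_i,x_i)-1}{N}\le1+B_0. \tag{2.2}$$

*Step 1: $\xi$ has bounded density.* Let $Y_l(x,y)=Z_l(x,y)/Z_l(x,x)$. As a function of $\rho(x,y)$ this is a trigonometric polynomial of degree $l$ bounded by $1$. So $|1-Y_l|\le l\rho$, by Bernstein's inequality. Since $a_l=\int K(x,y)Y_l(x,y)\,\sigma(dy)$, Assumption 2 gives $|1-a_l|\le Cl/t$. Thus $a_l\ge\frac12$ for $l\le n=\lfloor c_0t\rfloor$, for a suitable $c_0\in(0,1]$.

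Fix an $\eta$-partition, with $\eta$ a constant small enough that (1.5) applies to any two points of one cell. For a positive measure $\nu$ write $V=\sum_Q\nu(Q)^2$. Each $Z_l$ is a nonnegative definite kernel, so

$$\iint K\,d\nu\,d\nu\ge\tfrac12\iint J_n\,d\nu\,d\nu\ge c\,t^dV. \tag{2.3}$$

From $2\nu(Q)\nu(Q')\le\nu(Q)^2+\nu(Q')^2$ and (1.6), applied to the centers $z_Q$,

$$\iint t^d(1+t\rho)^{-d-1}\,d\nu\,d\nu\le Ct^dV. \tag{2.4}$$

Now fix $z\in S^d$ and $0<\varepsilon\le1$. Let $\omega(x)=(1+\varepsilon t\rho(x,z))^{-d}$, and take $\nu=\omega\xi$. We have

$$|\omega(x)/\omega(y)-1|\le(1+\varepsilon t\rho(x,y))^d-1\le\varepsilon(1+t\rho(x,y))^d.$$

By Assumption 2, (2.3) and (2.4),

$$\int\omega^2g\,d\xi=\iint K(x,y)\frac{\omega(x)}{\omega(y)}\,\nu(dx)\,\nu(dy)\ge(c-C\varepsilon)\,t^dV.$$

Fix $\varepsilon$ so that $C\varepsilon\le c/2$. By (2.2) and the Schwarz inequality, the left side is at most

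$$(1+B_0)\int\omega\,d\nu\le C\Big(\sum_Q\omega(z_Q)^2\Big)^{1/2}V^{1/2}\le CV^{1/2}.$$

Therefore $V^{1/2}\le Ct^{-d}$. The cap $B(z,1/t)$ meets a bounded number of cells, and $\omega\ge2^{-d}$ on it. So $\xi(B(z,1/t))\le Ct^{-d}$.

*Step 2: $\|\nabla u\|_\infty\le C/t$.* Because $L_t$ reproduces $K(\cdot,y)$, (1.2) shows that $t^{-1}|\nabla_xK|$ also obeys the bound of Assumption 2, up to a constant. Let $h(x)=t\min_i\rho(x,x_i)$. Step 1 and (1.6) give

$$|g(x)|+t^{-1}|\nabla g(x)|\le C(1+h(x))^{-3}. \tag{2.5}$$

Let $E=t\|\nabla u\|_\infty$, let the maximum of $|\nabla u|$ be attained at $x^*$, and write $h=h(x^*)$. We have $|D_au|\le E/t$ and $|\Delta D_au|=|D_ag|\le Ct$. So $\|\nabla D_au\|_\infty\le CE^{1/2}$, by Lemma 2.1. By (2.2), $D_au$ vanishes at a point whose distance from $x^*$ is $h/t$. Hence $E\le CE^{1/2}h$, that is,

$$E\le Ch^2. \tag{2.6}$$

On the other hand, the Laplacian of $|\nabla u|^2$ is nonpositive at $x^*$. At that point (1.1) yields

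$$0\ge\sum_{a,a'}(D_{a'}D_au)^2+\sum_aD_au\,D_a\Delta u\ge q^{-1}(1-g)^2-|\nabla u|\,|\nabla g|.$$

By (2.5) and (2.6), $(1-g(x^*))^2\le CE(1+h)^{-3}\le C/(1+h)$. Using (2.5) once more,

$$1\le2g(x^*)^2+2(1-g(x^*))^2\le C/(1+h).$$

Thus $h\le C$, and (2.6) gives $E\le C$.

*Step 3.* For $p\in\Pi_t$, integration by parts gives

$$\int p\,d(\xi-\sigma)=\iint K(x,y)[p(x)-p(y)]\,\sigma(dy)\,\xi(dx)+\int\nabla p\cdot\nabla u\,d\sigma.$$

By Step 2 the last term is at most $Ct^{-1}\|\nabla p\|_1$ in absolute value. By (1.4),

$$|p(x)-p(y)|\le Ct^{-1}(1+t\rho(x,y))^{d+2}\,|\nabla p|^\sharp(x).$$

Assumption 2, Step 1 and (1.6) now give the same bound for the double integral. □

We turn to simultaneous moves. Fix $0<\delta\le1$. Let $O$ be a rotation drawn from Haar measure on $SO(d+1)$, conditioned to move no point farther than $\delta/(4t)$. Let $S\xi$ be the average of the rotated designs $O\xi$. Then $S\sigma=\sigma$ and $\|S\xi-\sigma\|\le\|\xi-\sigma\|$.

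The measure $S\xi$ is continuous. The next lemma, proved in Section 3, says that its moments, and all nearby moments, can nevertheless be matched exactly by sliding.

**Lemma 2.2.** *For each $A>0$ there are constants $C_1\ge1$ and $b>0$, depending only on $d$ and $A$, with the following property. Let $\xi$ be an $A$-balanced $N$-point design with $N\ge C_1\delta^{-b}t^d$. Let $\tau$ be a linear functional on $\Pi_t$ with $\tau(1)=1$ and*

$$\|\tau-S\xi\|\le\delta^b/(C_1t).$$

*Then some $(\delta/t)$-slide of $\xi$ agrees with $\tau$ on $\Pi_t$.*

Let $\xi_0$ be $A$-balanced, with $N\ge C_1\delta^{-b}t^d$, and start from $n=0$.

**Algorithm 1.**

*Step 1.* If $\xi_n$ is a $t$-design, stop. Otherwise set

$$\alpha_n=\min\{1,\ \delta^b/(C_1t\,\|\xi_n-\sigma\|)\}.$$

*Step 2.* Let $\xi_{n+1}$ be a $(\delta/t)$-slide of $\xi_n$ which agrees on $\Pi_t$ with $(1-\alpha_n)S\xi_n+\alpha_n\sigma$. Increase $n$ by 1 and return to Step 1.

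Call $\Psi$ an *invariant convex criterion of degree $t$* if it is a convex function of the restriction of $\xi$ to $\Pi_t$, takes values in $(-\infty,\infty]$, is finite at $\sigma$, and is unchanged by rotations of $\xi$. No continuity is required. The criterion $\Phi$ is an example.

**Theorem 2.2.** *If $\xi_0$ is $A$-balanced and $N\ge C_1\delta^{-b}t^d$, Algorithm 1 can be carried out, and it stops at a $t$-design after at most $\lceil AC_1\delta^{-b}\rceil$ slides. Every invariant convex criterion $\Psi$ of degree $t$ is minimized at $\sigma$, and whenever $\Psi(\xi_n)$ is finite,*

$$\Psi(\xi_{n+1})-\Psi(\sigma)\le(1-\alpha_n)[\Psi(\xi_n)-\Psi(\sigma)]. \tag{2.7}$$

**Proof.** Suppose $\xi_n$ is $A$-balanced. The target in Step 2 differs from $S\xi_n$ in norm by $\alpha_n\|S\xi_n-\sigma\|\le\delta^b/(C_1t)$. So Lemma 2.2 supplies $\xi_{n+1}$. Moreover,

$$\|\xi_{n+1}-\sigma\|\le(1-\alpha_n)\|\xi_n-\sigma\|=\max\{0,\ \|\xi_n-\sigma\|-\delta^b/(C_1t)\}.$$

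Hence $\xi_{n+1}$ is again $A$-balanced, and the bound on the number of slides follows.

For any $\xi$, both $\sigma$ and $S\xi$ are averages of rotations of $\xi$. As functionals on $\Pi_t$ they are finite convex combinations of such rotations, by Carathéodory's theorem. Thus $\Psi(\sigma)\le\Psi(\xi)$ and $\Psi(S\xi)\le\Psi(\xi)$. Convexity now gives (2.7). □

The two theorems combine into an equivalence theorem in which the test for optimality is local.

**Theorem 2.3.** *Under Assumptions 1 and 2 there are constants $C_1$ and $b$, depending only on $d$ and $B_0$, such that for $0<\delta\le1$ and $N\ge C_1\delta^{-b}t^d$ the following conditions on an $N$-point design $\xi$ are equivalent.*

(i) *$\xi$ is a $t$-design.*

(ii) *$\xi$ minimizes $\Phi$ among all probability measures.*

(iii) *No $(\delta/t)$-slide of $\xi$ has a smaller value of $\Phi$.*

**Proof.** Clearly (i) ⇒ (ii) ⇒ (iii). Take $A$ from Theorem 2.1 and the corresponding $C_1,b$ from Lemma 2.2. If (iii) holds, then $\xi$ is stable and $N\ge t^d$, so $\xi$ is $A$-balanced. If it were not a $t$-design, then $\Phi(\xi)>0=\Phi(\sigma)$. One iteration of Algorithm 1 would then lower $\Phi$, by (2.7), contrary to (iii). □

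A minimizer of $\Phi$ on the compact set $(S^d)^N$ always satisfies (iii). So $t$-designs exist for every $N\ge C_1t^d$, which is the theorem of [4]. For the same reason, (iii) cannot imply (i) when $N<\dim\Pi_{\lfloor t/2\rfloor}$. The order $t^d$ is therefore sharp.

**Corollary 2.1.** *Under Assumptions 1 and 2, let $0<\delta\le1$ and $N\ge C_1(\delta/2)^{-b}t^d$. Let $\xi_0$ be any $N$-point design, and let $\xi_{n+1}$ minimize $\Phi$ among the $(\delta/t)$-slides of $\xi_n$. Then $\xi_n$ is a $t$-design for some finite $n$.*

**Proof.** Let a subsequence converge in $(S^d)^N$ to $\xi^*$. By monotonicity, $\Phi(\xi_n)\downarrow\Phi(\xi^*)$. Far enough along the subsequence, every $(\delta/2t)$-slide $\zeta$ of $\xi^*$ is a $(\delta/t)$-slide of $\xi_n$. So $\Phi(\zeta)\ge\Phi(\xi_{n+1})\ge\Phi(\xi^*)$. Theorem 2.3 gives $\Phi(\xi^*)=0$. Taking $\zeta=\xi^*$ then gives $\Phi(\xi_{n+1})=0$. □

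## 3. Techniques for moving the points simultaneously

This section proves Lemma 2.2. Throughout, $\xi$ is $A$-balanced, and constants depend only on $d$ and $A$. We show that $S\xi$ detects the gradient of every polynomial in $\Pi_t$, approximate $S\xi$ by a slide of $\xi$, and then remove the remaining error.

**A. Distribution of a balanced design.**

**Lemma 3.1.** *The design $\xi$ has bounded density and satisfies (2.1). There is a constant $R\ge1$ such that $\xi(B(x,R/t))\ge t^{-d}$ for all $x$.*

**Proof.** For $p=J_t(\cdot,z)$ we have $\|\nabla p\|_1\le Ct$, so $\int p\,d\xi\le C$. By (1.5), $\xi$ has bounded density.

Next let $B$ be a cap of radius $r$, where $1/t\le r<\pi$, and let $p(x)=\int_BJ_t(x,y)\,\sigma(dy)$. Then $\int p\,d\sigma=\sigma(B)$. Since $J_t$ is localized and has integral $1$,

$$|p(x)-1_B(x)|+t^{-1}|\nabla p(x)|\le C(1+t\,\rho(x,\partial B))^{-d-1}. \tag{3.1}$$

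The points within $2^j/t$ of $\partial B$ can be covered by $C(1+rt2^{-j})^{d-1}$ caps of radius $2^{j+1}/t$. They therefore have mass at most $C2^{jd}r^{d-1}/t$ under both $\xi$ and $\sigma$. Summing over $j\ge0$, the right side of (3.1) has integral at most $Cr^{d-1}/t$ under either measure. Hence

$$|\xi(B)-\sigma(B)|\le\int|p-1_B|\,d\xi+At^{-1}\|\nabla p\|_1\le Cr^{d-1}/t.$$

Since $\sigma(B)\ge cr^d$, the last assertion holds for large $R$ when $R/t<\pi$. Otherwise the cap is the whole sphere and the assertion is trivial. □

**B. A lower bound after averaging.** The support of $\xi$ may lie in the zero set of a polynomial in $\Pi_t$, so the next lemma can fail with $\xi$ in place of $S\xi$. It is an inequality of Logvinenko–Sereda type. The spherical theory is due to Marzo and Ortega-Cerdà [11], and the division into good and bad points follows Kovrijkine [10]. We give a proof in order to obtain a power of $\delta$.

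**Lemma 3.2.** *There are constants $c>0$ and $b_0\ge1$ such that $\int|p|\,dS\xi\ge c\,\delta^{b_0}\|p\|_1$ for all $p\in\Pi_t$.*

**Proof.** Put $r=\delta/(4t)$. We first note that

$$S\xi_y\ge c\,r^{-d}\sigma\quad\text{on }B(y,r/2). \tag{3.2}$$

To see this, let $z\in B(y,r/2)$. A Haar rotation conditioned to take $y$ to $z$ has the form $O_0O_1$, where $O_0$ is the plane rotation taking $y$ to $z$ and $O_1$ is uniform on the stabilizer of $y$. The product moves no point farther than $r$ if $O_1$ moves no point farther than $r/2$. This event has probability at least $cr^{q-d}$. The conditioning event in the definition of $S$ has probability at most $Cr^q$. Division gives (3.2).

Call $x$ *good* if $p(x)\ne0$ and $|p|^\sharp(x)\le C_2|p(x)|$. Since $\int|p|^\sharp d\sigma\le C\|p\|_1$, we can fix $C_2$ so that the good points carry at least half of $\|p\|_1$.

Let $x$ be good and $y\in B(x,R/t)$. Let $\gamma$ be a unit speed great circle with $\gamma(0)=y$ and $\gamma(\rho(x,y))=x$. Define

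$$F(s)=p(\gamma(s/t))/p(x).$$

This is a finite combination of exponentials $e^{i\theta s}$ with $|\theta|\le1$. By (1.3), $|F(s)|\le C(1+|s|)^{d+1}$ for real $s$. Apply the maximum principle to the bounded functions $F(z)e^{\pm iz}(z\pm i)^{-d-1}$ in the upper and lower half planes. We obtain

$$|F(z)|\le C(1+|z|)^{d+1}e^{|\operatorname{Im}z|}\quad(z\in\mathbb C),\qquad\max_{0\le s\le R}|F(s)|\ge1.$$

By Montel's theorem, the entire functions with these two properties form a compact family, and it does not contain $0$. So there are an integer $j\ge1$ and $c>0$ such that $\max_{0\le k\le j}|F^{(k)}(0)|\ge c$ throughout the family. Taylor's formula and the equivalence of norms on polynomials of degree $j$ give

$$\max_{0\le s\le\varepsilon}|F(s)|\ge c\varepsilon^j-C\varepsilon^{j+1},\qquad0<\varepsilon\le1.$$

Take $\varepsilon$ to be a small fixed multiple of $\delta$. We find a point $y'\in B(y,r/4)$ with $|p(y')|\ge c\delta^j|p(x)|$.

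By (1.3), $|\nabla p|\le Ct|p(x)|$ on $B(y,1/t)$. So half of this lower bound persists on a cap of radius $c'\delta^j/t\le r/4$ about $y'$. By (3.2), with $b_0=j(d+1)$,

$$\int|p|\,dS\xi_y\ge c\,\delta^{b_0}|p(x)|.$$

Integrate this with respect to $\xi(dy)\,\sigma(dx)$ over good $x$ and $y\in B(x,R/t)$. The left side gives at most $Ct^{-d}\int|p|\,dS\xi$. By Lemma 3.1, the right side gives at least $ct^{-d}\delta^{b_0}\|p\|_1$. □

Apply Lemma 3.2 to each $D_ap$. With $\kappa=c\,\delta^{b_0}\le\delta$ we obtain

$$\int|\nabla p|\,dS\xi\ge3\kappa\|\nabla p\|_1,\qquad p\in\Pi_t. \tag{3.3}$$

**C. Rounding.**

**Lemma 3.3.** *If $0<\eta\le\delta/8$ and $N\ge\eta^{-2d-1}t^d$, there is a $(\delta/2t)$-slide $\zeta$ of $\xi$ such that*

$$\|\zeta-S\xi\|\le C\eta/t,\qquad\Big|\int|\nabla p|\,d(\zeta-S\xi)\Big|\le C\eta\|\nabla p\|_1\quad(p\in\Pi_t).$$

**Proof.** Take an $\eta$-partition and put $f_{QQ'}=\sum_{i:\,x_i\in Q}S\xi_{x_i}(Q')$. The sum over $Q'$ is the number of observations in $Q$. Round each $f_{QQ'}$ up or down to an integer $n_{QQ'}$, preserving these sums. Move $n_{QQ'}$ of the observations in $Q$ to $z_{Q'}$, and call the result $\zeta$. If $f_{QQ'}>0$, any point of $Q$ is within $(\delta/4+2\eta)/t\le\delta/(2t)$ of any point of $Q'$. So $\zeta$ is a $(\delta/2t)$-slide.

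For a Lipschitz function $\psi$,

$$\int\psi\,d(\zeta-S\xi)=\frac1N\sum_{Q,Q'}(n_{QQ'}-f_{QQ'})[\psi(z_{Q'})-\psi(z_Q)]+\sum_{Q'}\int_{Q'}[\psi(z_{Q'})-\psi]\,dS\xi.$$

Suppose that for every $x$ the Lipschitz constant of $\psi$ on $B(x,1/t)$ is at most $w^\sharp(x)$. For each $Q$, at most $C\eta^{-d}$ terms of the double sum are nonzero. The measure $S\xi$ has bounded density, being an average of rotations of $\xi$. By (1.6),

$$\Big|\int\psi\,d(\zeta-S\xi)\Big|\le\frac{C\eta^{-d}}{Nt}\sum_Qw^\sharp(z_Q)+\frac\eta t\int w^\sharp\,dS\xi\le\frac Ct\Big(\frac{t^d}{\eta^{2d}N}+\eta\Big)\|w\|_1\le\frac{C\eta}t\|w\|_1.$$

By (1.4) we may take $\psi=p$ with $w=C|\nabla p|$, and also $\psi=|\nabla p|$ with $w=Ct|\nabla p|$. □

**D. Exact correction.** The last step is a Newton iteration of the kind used by Graves [8].

**Proof of Lemma 2.2.** Put $\eta=c_1\kappa^2$, where $c_1\le1/8$ will be fixed below. It suffices to treat the case

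$$N\ge\eta^{-2d-1}t^d,\qquad\|\tau-S\xi\|\le\eta/t.$$

Indeed, both inequalities follow from the hypotheses when $b=2b_0(2d+1)$ and $C_1$ is large.

Take $\zeta$ from Lemma 3.3. Then $e_0=\|\zeta-\tau\|\le C\eta/t$. For small $c_1$, (3.3) gives $\int|\nabla p|\,d\zeta\ge2\kappa\|\nabla p\|_1$.

Under a further slide of length $\varepsilon/t$, with $\varepsilon\le1/2$, the $i$th observation stays within $1/t$ of its original position $x_i$. By (1.4) and (1.6), the integral of $|\nabla p|$ then changes by at most $C\varepsilon\|\nabla p\|_1$. So there is a constant $c_2\le1/2$, independent of $c_1$, such that every $(c_2\kappa/t)$-slide $\zeta'$ of $\zeta$ satisfies

$$\int|\nabla p|\,d\zeta'\ge\kappa\|\nabla p\|_1,\qquad p\in\Pi_t. \tag{3.4}$$

Let such a $\zeta'$ have points $y_i$, and put $e=\|\zeta'-\tau\|$. By (3.4),

$$\Big|\tau(p)-\int p\,d\zeta'\Big|\le\frac e\kappa\cdot\frac1N\sum_i|\nabla p(y_i)|.$$

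The Hahn–Banach theorem gives tangent vectors $v_i$ at $y_i$, with $|v_i|\le e/\kappa$, such that

$$\tau(p)-\int p\,d\zeta'=\frac1N\sum_iv_i\cdot\nabla p(y_i),\qquad p\in\Pi_t.$$

Move each $y_i$ for unit time along the geodesic with initial velocity $v_i$. The first order terms cancel the error.

A unit speed geodesic is an orbit of a plane rotation. The second derivative of $p$ along it is therefore at most $\sum_{a,a'}|D_{a'}D_ap|$ in absolute value. As long as the points remain within $1/t$ of the $x_i$, (1.4) and (1.6) show that the new error $e'$ satisfies

$$e'\le C_3\,t\,(e/\kappa)^2,$$

where $C_3$ does not depend on $c_1$.

Since $e_0\le Cc_1\kappa^2/t$, we can now fix $c_1$ so small that

$$C_3te_0/\kappa^2\le\tfrac12,\qquad2e_0/\kappa\le c_2\kappa/t.$$

Start from $\zeta$ and repeat the move. By induction, the error after $n$ moves is at most $2^{-n}e_0$, and no point travels more than $2e_0/\kappa$ in total. Thus (3.4) and the estimate of $e'$ remain valid at every stage. The points converge to a design which agrees with $\tau$ on $\Pi_t$. Each has moved at most $\delta/(2t)+c_2\kappa/t\le\delta/t$ from its position in $\xi$. □

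## 4. Singular designs and other criteria

Consider regression of degree $n$ on $S^d$. Let $\mathbf f$ be an orthonormal basis of $\Pi_n$ consisting of spherical harmonics, and let $\mathbf M(\xi)=\int\mathbf f\mathbf f^T\,d\xi$. Suppose the parameters of interest are all the coefficients belonging to some chosen set of degrees. Their information matrix is

$$\mathbf M^*=\mathbf M_{11}-\mathbf M_{12}\mathbf M_{22}^-\mathbf M_{21}.$$

It is concave in $\mathbf M$ [9], and a rotation of $\xi$ changes it by an orthogonal conjugation. Hence $-\log|\mathbf M^*|$ and $\operatorname{tr}(\mathbf M^*)^{-1}$, taken to be $+\infty$ when $\mathbf M^*$ is singular, are invariant convex criteria of degree $t=2n$.

These criteria can be discontinuous at singular $\mathbf M$, which is the central difficulty in [1]. Theorem 2.2 is unaffected, because Algorithm 1 attains its target matrix exactly. Thus, when $N\ge C_1\delta^{-b}t^d$, any nonoptimal $A$-balanced design of finite criterion value can be improved by a $(\delta/t)$-slide. By Theorem 2.1, any local minimum of $\Phi$ is a suitable starting design. From it, a number of slides bounded independently of $n$ and $N$ produces a design which is exactly optimal for all of these criteria at once.

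The condition of balance can be dropped at the cost of the order $t^d$.

**Theorem 4.1.** *For each $t$ and $r>0$ there is an $N_0=N_0(d,t,r)$ with the following property. If $N\ge N_0$, every $N$-point design $\xi$ has an $r$-slide which strictly lowers every invariant convex criterion $\Psi$ of degree $t$ for which $\Psi(\sigma)<\Psi(\xi)<\infty$.*

**Proof.** For fixed $t$, the quantity $t\|\xi-\sigma\|$ is bounded over all probability measures, say by $A$. Apply one iteration of Algorithm 1 with this $A$ and with $\delta=\min(1,rt)$, and use (2.7). If $\xi$ is already a $t$-design there is nothing to prove. □

Singular designs are also the reason for the positive length $\delta/t$ in Theorem 2.3. At a stationary point of $\Phi$, the polynomials $D_au\in\Pi_t$ vanish on the support. If the design is nonsingular for regression of degree $t$, they vanish identically, so $u$ is constant and $\Phi=0$. This is in essence the argument of [13]. A false local minimum must therefore be singular. Theorem 2.3 shows that for $N\ge C_1t^d$ it can be escaped by a slide of length $t^{-1}(C_1t^d/N)^{1/b}$. We have not determined whether such minima exist when $N/t^d$ is large.

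## 5. Example

Let $\varphi(x,\xi)$ be the rate at which a criterion improves as mass is shifted toward $x$. Atwood [1, Section 3E] considered a support point which does not locally maximize $\varphi$. He asked whether, for a nonsingular criterion, the design can always be improved by moving that point in a direction of increasing $\varphi$. The answer is no, even for $D$-optimality.

Take $\mathbf f(x)=(\cos x,\sin x)^T$ on $[-\pi,\pi]$, with two observations at $0$ and one at $\pi/2$. Then $\mathbf M=\operatorname{diag}(2/3,1/3)$ and

$$\varphi(x,\xi)=\mathbf f^T(x)\mathbf M^{-1}\mathbf f(x)-2=\tfrac32\cos^2x+3\sin^2x-2.$$

So $\varphi$ has a strict local minimum at the support point $0$. For three observations, $9|\mathbf M|=\sum_{i<j}\sin^2(x_i-x_j)$, which equals $2$ at this design. Table I compares three ways of sliding.

**Table I.** *Effect of sliding on the determinant*

| Move | $9\lvert\mathbf M\rvert$ | Effect for small $x\ne0$ |
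|---|---|---|
| Support point $0$ moved to $x$ | $2\cos^2x$ | worse |
| One observation moved from $0$ to $x$ | $2$ | none |
| Both observations moved from $0$, to $\pm x$ | $2\cos^2x+\sin^22x$ | better |

The first row is the counterexample. In the third row the determinant increases on $0\le x\le\pi/6$ and reaches the $D$-optimal value $|\mathbf M|=1/4$. No move of a single observation improves this design, while an arbitrarily short simultaneous move does.
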